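# The Price of Accuracy for Connected k-Center in the Plane

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In the connected $k$-center problem, $k$ servers must reach $n$ clients and form a connected network, using a common range that is as small as possible. Feldman et al. position robots by solving this problem exactly on a coreset, with an $n^{O(k)}$-time method. We study how far that step can be improved in the plane. For integers $1\le\ell\le k\le n$ and servers without velocity limits, we compute a $(1+n^{-\ell})$-approximation in time $n^{O(\sqrt{k\ell})}$ times a polynomial in the input length. Conversely, we reduce $h$-SUM with $h=\Omega(\sqrt{k\ell})$ to this task. Our exponent is therefore optimal up to a constant factor if the exponent of $h$-SUM grows linearly in $h$. When $\ell$ is a fixed power of $k$, it is also optimal up to a factor $k^{o(1)}$ under a weak form of the Exponential Time Hypothesis. Under either assumption, the exact problem has no $n^{O(k^{0.99})}$-time algorithm, even in a strip seven ranges high. Ordinary planar $k$-center, in contrast, is solvable in time $n^{O(\sqrt k)}$.

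## I. Introduction

A team of robots that relays messages for moving clients has to stay near the clients and stay connected. Feldman, Gil, Knepper, Julian and Rus [1] propose a controller with two steps: maintain a small coreset of the clients, and place the servers optimally for that coreset. The second step takes time $m^{O(k)}$ on $m$ points, so it limits the size of the team.

One may hope to replace $k$ by $\sqrt k$ in this exponent. That is possible for ordinary planar $k$-center, and the extra requirement here is only a spanning tree, which can be drawn without crossings. We show that the answer depends on the accuracy demanded.

The reason is that servers interact in two ways. Two nearby servers must agree on how to share clients, which takes $O(\log n)$ bits. Two linked servers must agree on their distance, which takes $O(\ell\log n)$ bits at accuracy $n^{-\ell}$. The expensive interactions form a tree, and we show that a planar instance can be taken apart by cutting $O(\sqrt{k/\ell})$ expensive and $O(\sqrt{k\ell})$ cheap interactions at a time. For the lower bound, we show that a taut chain of servers can add numbers of this length.

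### A. Previous Work

Gil, Feldman and Rus [2] gave the exact method and the static coresets used in [1]. We know of no earlier improvement of the exponent $O(k)$ for this problem, and no lower bound that approaches it.

Without connectivity, planar $k$-center can be solved in time $n^{O(\sqrt k)}$ [3], and approximated within $1+\varepsilon$ in time $O(n\log k)+(k/\varepsilon)^{O(\sqrt k)}$ [4]. Matching bounds under the Exponential Time Hypothesis (ETH) are due to Chitnis and Saurabh [5] for discrete centers and to Blank et al. [6] for continuous centers. In the plane these bounds stop at exponent $\sqrt k$.

If clients may also relay messages, we get the Euclidean bottleneck Steiner tree problem. Bandyapadhyay et al. [7] improved its running time from $n^{O(k)}$ to $k^{O(k)}n^{O(1)}$. Our results rule out such an improvement here unless FPT = W[1]. Efrat et al. [8] approximate the number of relays for a fixed range, which is a different objective. Marx, Pilipczuk and Pilipczuk [9] showed, by a different mechanism and under ETH, that square-root exponents fail for Steiner tree in planar graphs.

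We borrow several ideas. Passing inequalities between nearly tangent disks is standard in geometric lower bounds; see [10]. The encodings of satisfiability and cliques as sums follow [11], [12]. The algorithm uses planar separators [13] and closure under lowest common ancestors [14].

Refutations of ETH have recently been announced; see the discussion in [15]. We therefore state our reduction unconditionally and do not assume ETH.

### B. Our Contributions

*1) **Algorithm**:* We compute a $(1+n^{-\ell})$-approximation with exponent $O(\sqrt{k\ell})$ in the plane (Theorem 4.3). On a coreset of size $O(k/\varepsilon^2)$, this replaces the $(k/\varepsilon)^{O(k)}$ positioning step by a $(k/\varepsilon)^{O(\sqrt k)}$ one that keeps the guarantee $1+O(\varepsilon)$ (Corollary 4.4). The algorithm does not handle velocity limits.

*2) **Lower Bounds**:* We give a gap reduction from a vector version of $h$-SUM (Theorem 5.4). It yields conditional lower bounds that match the algorithm over the range $1\le\ell\le k$, and that match the $n^{O(k)}$ exact method (Theorem 5.5). These bounds also hold with velocity limits and in higher dimensions.

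### C. Paper Roadmap

Section II fixes the problem and the hypotheses. Section III describes the algorithm and Section IV analyzes it. Section V constructs the hard instances.

## II. Problem Statement

Let $P\subset\mathbb R^2$ be a set of clients with rational coordinates and encoding length $N$. For a set $C$ of servers, let $rb(P,C)$ be the least $r$ such that

- every client is within distance $r$ of a server, and
- the graph joining servers at distance at most $r$ is connected.

This is the cost used in [1]. Let $\mathrm{opt}(P)$ be its minimum over all $C\subset\mathbb R^2$ with $|C|\le k$. The *exact problem* is to decide whether $\mathrm{opt}(P)\le r$ for a given $r$. Moving each client by at most $\gamma$ changes $\mathrm{opt}(P)$ by at most $\gamma$.

A *$(k,\varepsilon)$-coreset* [1] is a subset $S\subseteq P$ such that every client is within $\varepsilon r^*$ of $S$. Here $r^*\le\mathrm{opt}(P)$ is the ordinary $k$-center radius.

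In $h$-SUM we are given a target and $h$ lists, each of $q$ integers in $[0,q^h)$. We must decide whether one entry from each list can be chosen so that the entries add up to the target. In VECTOR-SUM$(h,q,g,F)$ the entries lie in $\{0,\dots,F\}^g$ and the target lies in $\{0,\dots,hF\}^g$. We assume $q\ge2$ and $F\ge1$.

We use two hypotheses, separately.

**Linear SUM hypothesis.** There is $\beta>0$ such that, for all large $h$, $h$-SUM cannot be solved in time $O(q^{\beta h})$.

**Weak ETH** [15]. There is no constant $\beta<1$ for which 3-SAT on formulas of size $m$ can be solved in time $2^{O(m^\beta)}$.

## III. Algorithms

Fix integers $1\le\ell\le k\le n$ with $n\ge2$ and $2\le|P|\le n$. Put $L=6n^\ell$.

**Search.** Compute a rational $\Delta$ between the diameter of $P$ and twice the diameter. For each radius
$$r=\frac{i\Delta}{2(k+1)L},\qquad i=1,\dots,4(k+1)L,$$
scale the instance so that $r=1$, translate a client to the origin, and run Algorithm 1. Return the best solution found.

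**Candidates.** A set $C\subset\frac1L\mathbb Z^2$ is *feasible* if $rb(P,C)\le1$. Every feasible set of at most $k$ points lies in the set $G$ of lattice points within distance $k$ of the origin. We have $|G|=n^{O(\ell)}$.

**Cells.** A *cell* is a closed square of the integer grid. Its *block* is the $3\times3$ square of cells centered on it. The *home* of a point $(x,y)$ is the cell with lower left corner $(\lfloor x\rfloor,\lfloor y\rfloor)$. Two cells are *adjacent* if they share a side.

If a feasible set of at most $k$ servers exists, the blocks of their homes form a connected set of at most $9k$ cells. This set contains every client's home. The standard 2-approximation for Steiner trees [16] therefore finds a tree $R$ on a set $\mathcal K$ of at most $18k$ cells that contains every client's home.

**Client sets.** Let $p=\lceil c_0\sqrt{k/\ell}\,\rceil$ and $w=\lceil c_0\sqrt{k\ell}\,\rceil$ for a large absolute constant $c_0$. Let $\mathcal F$ consist of all unions of

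- the clients whose homes lie in a set $\mathcal A\subseteq\mathcal K$ that at most $w$ edges of $R$ leave, and
- the clients in at most $w$ unit disks centered in $G$.

Unit disks cut out only $O(n^2)$ different subsets of $P$, because $n$ circles form an arrangement of that complexity. We list these subsets by scanning $G$. Hence $|\mathcal F|=n^{O(w)}$.

**Labels.** A *label* is a pair $(A,\Pi)$. Here $A\in\mathcal F$, and $\Pi$ partitions a nonempty set of at most $p+1$ points of $G$, called *ports*. A set $X\subseteq G$ *realizes* the label if

- $X$ contains the ports and covers $A$ with radius 1,
- each class of $\Pi$ lies in one component of the unit disk graph of $X$, and
- every component of that graph contains a port.

For each label we store at most one set. To *offer* $X$ means to store it under every label it realizes, unless a set of size at most $|X|$ is already there.

**Algorithm 1:** TEST$(P,k)$

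```
1  Compute K and R; fail if K has more than 18k cells
2  List all labels and offer every singleton of G
3  repeat k times
4      for each pair X1, X2 stored at the start of this round
5          if their union has at most k points, offer it
6  if some label (P, {{c}}) holds a set, return that set
7  fail
```

Any set returned is feasible.

## IV. Analysis

A *hierarchy* on a finite set is a family of nonempty subsets that includes the whole set, and in which every member that is not a singleton is a disjoint union of two members. We first construct a hierarchy that treats tree edges as more expensive than other edges.

*Lemma 4.1:* Let $H$ be a connected planar graph with at most $K$ vertices and maximum degree at most 10. Let $T^+$ be a spanning tree of $H$, and let $1\le\ell\le K$. Then $V(H)$ has a hierarchy in which every member is left by $O(\sqrt{K/\ell})$ edges of $T^+$ and by $O(\sqrt{K\ell})$ edges of $H$.

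*Proof:* Root $T^+$. Repeatedly mark a deepest vertex whose remaining subtree has at least $\ell$ vertices, and set that subtree aside. This marks at most $K/\ell$ vertices. Close the marked set under lowest common ancestors, which at most doubles it.

The *pieces* are the marked singletons and the components of $T^+$ minus the marked vertices. There are $O(K/\ell)$ pieces, each of at most $\ell$ vertices. An unmarked component has at most one marked neighbor above it and, by the closure, at most one below it. So each piece is left by at most 10 edges of $T^+$ and at most $10\ell$ edges of $H$.

Contract the pieces, obtaining a planar graph with $m=O(K/\ell)$ vertices. By [13], deleting at most $\sqrt{8m}$ vertices splits it into two mutually nonadjacent parts of at most $2m/3$ vertices each. List the separator first, and then each part recursively. In the resulting order, every prefix has $O(\sqrt m)$ members with a neighbor outside the prefix. The union of the pieces in a prefix therefore satisfies both bounds. Put all these unions in the hierarchy.

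Inside each piece, order the children of every vertex. Include each set that consists of a vertex and the complete subtrees, within the piece, of its first few children (possibly none). At most 20 edges of $T^+$ and at most $10\ell\le10\sqrt{K\ell}$ edges of $H$ leave such a set. These sets complete the hierarchy. ■

Write $P(X)$ for the set of clients within distance 1 of $X$.

*Lemma 4.2:* Let $C$ be a feasible set of minimum size, and suppose $|C|\le k$. Let $T$ be a Euclidean minimum spanning tree of $C$. Then $C$ has a hierarchy in which every member $X$ is left by at most $p$ edges of $T$ and satisfies $P(X)\in\mathcal F$.

*Proof:* No cell contains more than 49 servers. Otherwise, replace them by the 49 half-integer points of the cell's block, which are lattice points because $L$ is even. The new points are connected, and they reach every client or server that the removed ones reached. This contradicts minimality.

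If $|C|\le49$, any hierarchy works for large $c_0$. So assume that $T$ is not contained in one cell.

The tree $T$ has no crossings, maximum degree at most 6, and edges of length at most 1. Draw it together with the sides of all cells in the blocks of cells of $\mathcal K$. Let $H$ be the resulting plane graph, whose vertices are the servers, the cell corners and the crossing points. It has $O(k)$ vertices and maximum degree at most 10.

Every part of $T$ inside a drawn cell reaches the boundary of that cell. So the part of $H$ in the block of any cell of $\mathcal K$ is connected. Since $\mathcal K$ is connected and some server lies in such a block, $H$ is connected too.

Extend the subdivided tree $T$ to a spanning tree $T^+$ of $H$, and apply Lemma 4.1. Intersect the members with $C$ and discard empty sets. This gives a hierarchy on $C$.

Consider a member $X=Y\cap C$. Each edge of $T$ leaving $X$ contains its own edge of $T^+$ leaving $Y$, so there are at most $p$ of them.

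Call a cell of $\mathcal K$ *mixed* if its block contains an edge of $H$ leaving $Y$. There are $O(\sqrt{k\ell})$ mixed cells. For any other cell of $\mathcal K$, the vertices in its block are all in $Y$ or all outside $Y$. Call the cell *inside* or *outside* accordingly. An inside cell cannot be adjacent to an outside cell, since the two would share corners. Hence $O(\sqrt{k\ell})$ edges of $R$ leave the set $\mathcal A$ of inside cells.

Every server that covers a client lies in the block of the client's home. Thus $P(X)$ contains all clients with inside homes and none with outside homes. Its remaining clients are covered by servers of $X$ in blocks of mixed cells. There are $O(\sqrt{k\ell})$ such servers, so $P(X)\in\mathcal F$. ■

*Theorem 4.3:* Let $1\le\ell\le k\le n$ be integers with $n\ge2$, and let $P$ have at most $n$ points in the plane. A set $C$ of at most $k$ servers with $rb(P,C)\le(1+n^{-\ell})\,\mathrm{opt}(P)$ can be computed deterministically in time $n^{O(\sqrt{k\ell})}N^{O(1)}$.

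*Proof:* We first show that TEST succeeds whenever a feasible set of at most $k$ points exists. Take $C$, $T$ and the hierarchy from Lemma 4.2, and fix $c\in C$.

For a member $X$, let $\partial X$ consist of the endpoints in $X$ of the tree edges leaving $X$, together with $c$ if $c\in X$. Every component of $T[X]$ meets $\partial X$. Let $\Pi_X$ partition $\partial X$ according to these components. We claim that after $|X|-1$ rounds, the label $(P(X),\Pi_X)$ holds a set of size at most $|X|$.

This is clear for singletons. Otherwise write $X=X_1\sqcup X_2$, and let $X_1',X_2'$ be the sets stored by induction. Their union has at most $|X|$ points, covers $P(X)$, and contains $\partial X_1\cup\partial X_2\supseteq\partial X$.

A path of $T[X]$ between two points of $\partial X_1\cup\partial X_2$ consists of edges between $X_1$ and $X_2$ and of subpaths within one $X_i$. The former are edges of length at most 1 between ports. The latter join ports in one class of $\Pi_{X_i}$. So the ends of the path are connected in $X_1'\cup X_2'$.

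It follows that each class of $\Pi_X$ is connected in the union. Also, every point of the union is connected to a point of $\partial X_1\cup\partial X_2$, and hence to a point of $\partial X$. So the union realizes the label, which proves the claim. For $X=C$ the label is $(P,\{\{c\}\})$, and TEST succeeds.

Now suppose $\mathrm{opt}(P)\le(1-2/L)r$. Rounding an optimal solution to the scaled lattice moves each server by at most $r/L$, so it gives a feasible set. The optimum lies between $\Delta/(2(k+1))$ and $\Delta$, so consecutive search radii differ by at most $\mathrm{opt}(P)/L$. Hence TEST succeeds for some $r\le(1+5/L)\,\mathrm{opt}(P)$.

The number of labels is at most
$$|\mathcal F|\cdot\big(|G|(p+1)\big)^{O(p)}=n^{O(w+\ell p)}=n^{O(\sqrt{k\ell})}.$$
The running time is polynomial in this bound and in $N$. ■

*Corollary 4.4:* Let $0<\varepsilon\le1/2$, and let $S$ be a $(k,\varepsilon)$-coreset of a planar set $P$. A $(1+2\varepsilon)$-approximation for $P$ can be computed from $S$ in time $(k|S|/\varepsilon)^{O(\sqrt k)}$ times a polynomial in the encoding length of $S$.

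*Proof:* Apply Theorem 4.3 to $S$ with $\ell=1$ and $n=\max\{k,|S|,\lceil1/\varepsilon\rceil\}$. Then use $rb(P,C)\le rb(S,C)+\varepsilon\,\mathrm{opt}(P)$ and $\mathrm{opt}(S)\le\mathrm{opt}(P)$. ■

## V. Lower Bounds

We force the servers to lie near a path that winds through several rows. Each row is a slightly zigzagged cable with anchored ends. Pulling its corners outward uses up length, so the row enforces one linear inequality on their displacements. Clients placed between the rows make all rows choose the same list entries.

### A. Forcing the Servers onto a Path

A sequence $z_1,\dots,z_k$ is a *spread path* if:

- **(S1)** consecutive vertices are at distance 1, and the path turns by at most $60^\circ$ at each vertex;
- **(S2)** $|z_u-z_v|\ge2$ whenever $|u-v|\ge3$;
- **(S3)** for each $v$, some point is at distance 1 from $z_v$ and at distance at least $1.1$ from all other vertices.

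*Lemma 5.1:* There is an absolute rational constant $0<\kappa<0.01$ with the following property. Given a spread path, let $\tau=\kappa/(30k)$, and let $P_0$ consist of the points of $\tau\mathbb Z^2$ within distance $1-\tau$ of a vertex. If $|C|\le k$ and $rb(P_0,C)\le r\le1+\tau$, then $C=\{c_1,\dots,c_k\}$, where
$$|c_v-z_v|<0.01\quad\text{and}\quad|c_{v+1}-c_v|\le r.$$

*Proof:* Let $D(z)$ be the unit disk at $z$, and let $U=\bigcup_vD(z_v)$. Let $A_0$ be the area common to two unit disks whose centers are at distance 1.

We first check that $D(z_{v-1})\cap D(z_{v+1})\subseteq D(z_v)$. Put $z_v$ at the origin, so that $|z_{v-1}+z_{v+1}|\le1$ by (S1). A point $x$ in both disks satisfies $|x|^2\le2\langle x,z_{v\pm1}\rangle$. Adding the two inequalities gives $|x|^2\le|x|$, as required. Together with (S2), this shows
$$\mathrm{area}(U)=\pi+(k-1)(\pi-A_0).$$

Let $V$ be the union of the disks of radius $\rho=1+4\tau$ centered in $C$. Every point of $U$ is within $3\tau$ of $P_0$, so $U\subseteq V$. Order the servers so that each one after the first is within $\rho$ of an earlier one. Each new disk then adds area at most $\rho^2(\pi-A_0)$. Hence $\mathrm{area}(V)\le\rho^2\,\mathrm{area}(U)$, and
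$$\mathrm{area}(V\setminus U)\le(\rho^2-1)\pi k\le9\pi k\tau<\kappa.\tag{1}$$

To choose $\kappa$, fix points $x,z$ at distance 1. For $c'$ with $|c'-x|\le1$ and $|c'-z|\ge0.005$, consider the area of the part of $D(c')\setminus D(z)$ within distance $0.1$ of $x$. This area is positive: either $x$ is interior to $D(c')$, or the two disks have different inward normals at $x$. It is also continuous in $c'$, which ranges over a compact set. Choose $\kappa$ below its minimum.

Now take $z=z_v$ and $x$ as in (S3). Some server $c_v$ is within $\rho$ of $x$. Move it toward $x$ by at most $4\tau$ to get a point $c'$ with $x\in D(c')\subseteq V$. By (S3), the region just considered lies in $V\setminus U$, up to a null set. So (1) forces $|c'-z_v|<0.005$, and hence $|c_v-z_v|<0.01$.

The servers $c_v$ are distinct, so they are all of $C$. Nonconsecutive vertices are at least $\sqrt3$ apart, so only consecutive servers can be linked. Connectivity requires all of those links. ■

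### B. The Construction

Take an instance of VECTOR-SUM$(h,q,g,F)$ with target $(W_1,\dots,W_g)$, and any $k\ge(2g+1)(4h+5)$.

**Normal form.** Put $a=2g$, $s=2h$ and $J=h(q+1)$. For $i\le g$, $j\le h$ and $t\le q$, let $f_{ij}(t)$ be coordinate $i$ of entry $t$ in list $j$. Put
$$f_{g+i,j}(t)=F-f_{ij}(t),\qquad W_{g+i}=hF-W_i.$$
Set $f_{ij}(t)=0$ when $h<j\le s$ or $t=q+1$.

The instance is solvable exactly when there are $t_1,\dots,t_s\in\{1,\dots,q\}$ with
$$\sum_jt_j=J\quad\text{and}\quad\sum_jf_{ij}(t_j)\le W_i\ \ (1\le i\le a).\tag{2}$$
Indeed, the inequalities pair up into the required equalities, and the first condition can always be met by taking $t_{h+j}=q+1-t_j$.

**The path.** Let $\mu=1/100$ and $\omega=\sqrt{1-\mu^2}$. Let $\sigma_i=1$ for $i\le a$, and $\sigma_{a+1}=-1$. Row $i$, for $1\le i\le a+1$, has the vertices
$$z_{ij}=\begin{cases}(j\omega,\ 2i)&j\text{ even},\\(j\omega,\ 2i-\sigma_i\mu)&j\text{ odd},\end{cases}\qquad 0\le j\le2s+2.$$

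For odd $i\le a$, join rows $i$ and $i+1$ on the right through the two *turn vertices*
$$z_{i,2s+2}+(\tfrac{\sqrt3}2,\tfrac12),\qquad z_{i,2s+2}+(\tfrac{\sqrt3}2,\tfrac32).$$
For even $i\le a$, join them on the left by the mirror image of this turn. So far there are at most $(a+1)(2s+5)\le k$ vertices. Extend row 1 to negative $j$ until there are exactly $k$.

This is a spread path. Property (S1) is immediate.

For (S2), vertices at least three steps apart in one row are at distance at least $3\omega$. Vertices in different rows are at distance at least 2 if they share a column, and at least $\sqrt{\omega^2+(2-\mu)^2}>2$ otherwise. Next consider a turn vertex and a row vertex at least three steps from it:

- in the nearest row, their horizontal distance exceeds 2;
- in the second nearest row, their horizontal distance exceeds $1.86$ and their vertical distance is at least $1.49$;
- in any other row, their vertical distance exceeds 2.

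Vertices of different turns are at least 3 apart.

For (S3), a turn vertex uses the horizontal direction pointing away from the rows. For a row vertex $z$, consider any of the points $z+(\pm\frac5{13},\pm\frac{12}{13})$. Its squared distance from the other vertices of the same row is at least $2-2(5+12\mu)/13>1.21$. Its squared distance from the vertices of other rows is at least $(\frac5{13})^2+(2-\mu-\frac{12}{13})^2>1.21$. It is also more than $1.1$ from all turn vertices, provided that at the end of a row we choose the horizontal sign pointing into the row.

**Displacements.** Put $B=(s+2)(F+1)$. For $i\le a$, $j\le s$ and $1\le t\le q+1$, define
$$\eta_{ij}(t)=Bt+(F+1)i+f_{ij}(t),$$
$$\phi_i=\frac{BJ+s(F+1)i+W_i}{s-1},\qquad\phi_{a+1}=\frac{B(J+s)+s(F+1)a}{s-1}.$$
Each $\eta_{ij}$ is integer valued and strictly increasing. For $i<a$, and wherever the terms are defined,
$$\eta_{ij}(t)+1\le\eta_{i+1,j}(t)\le\eta_{ij}(t+1),\qquad\phi_i+1\le\phi_{i+1}.\tag{3}$$

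Let $M$ be the largest of all the values $\eta_{ij}(t)$ and $\phi_i$. With $\tau$ from Lemma 5.1, set
$$\Lambda=2sM,\qquad\theta=\frac1{300s},\qquad\delta=\frac{\tau\theta}{10\Lambda^2},\qquad\gamma=\frac{\theta\delta}{10}.$$

**The clients.** The set $P$ consists of $P_0$ and four further groups.

- *Anchors.* In every row, take $z_{i,1}+(-\frac5{13},\pm\frac{12}{13})$ and $z_{i,2s+1}+(\frac5{13},\pm\frac{12}{13})$.
- *Weights.* For odd $j$ with $3\le j\le2s-1$, take $z_{ij}+(0,-1+\delta\phi_i)$ for each $i\le a$. Also take $z_{a+1,j}+(0,1+\delta\phi_{a+1})$.
- *Selectors.* For $i\le a$, $j\le s$ and $1\le t\le q+1$, take $S_{ij}(t)=z_{i,2j}+(0,1+\delta\eta_{ij}(t))$.
- *Stops.* For $j\le s$, take $z_{1,2j}+(0,-1+\delta\eta_{1j}(q))$ and $z_{a+1,2j}+(0,1+\delta\eta_{aj}(2))$.

### C. Correctness

Write the server near $z_{ij}$ as $z_{ij}+\delta u_{ij}$, where $u_{ij}=(x_{ij},y_{ij})$. Define
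$$d_{ij}=z_{i,j+1}-z_{ij}=\big(\omega,\,(-1)^{j+1}\sigma_i\mu\big),\qquad E_i=\sigma_i\sum_{j=2}^{2s}(-1)^jy_{ij}.$$
Summation by parts gives
$$\sum_{j=1}^{2s}\langle u_{i,j+1}-u_{ij},d_{ij}\rangle=\langle u_{i,2s+1},d_{i,2s}\rangle-\langle u_{i,1},d_{i,1}\rangle+2\mu E_i.\tag{4}$$

*Lemma 5.2:* If (2) has a solution, then $\mathrm{opt}(P)\le1+2\gamma$.

*Proof:* Place a server at every path vertex, and displace only those in columns $2,\dots,2s$. Set
$$y_{i,2j}=\eta_{ij}(t_j)\ \ (i\le a),\qquad y_{a+1,2j}=\eta_{aj}(t_j+1),\qquad y_{ij}=\phi_i\ \ (j\text{ odd}).$$
Then $E_i=\sum_jf_{ij}(t_j)-W_i\le0$ for $i\le a$, and $E_{a+1}=-\sum_jf_{aj}(t_j+1)\le0$.

In each row, choose $x_{i,2},\dots,x_{i,2s}$ successively so that the first $2s-1$ terms on the left of (4) vanish. The last term then equals $2\mu E_i\le0$. Each of these steps changes $x$ by at most $\mu M/\omega$, so $|u_{ij}|\le\Lambda$. Thus every link has squared length at most $1+4\delta^2\Lambda^2$.

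The set $P_0$ is covered with radius 1, because $\delta\Lambda\le\tau$. The servers of the anchors have not moved.

Assign $S_{ij}(t)$ to row $i$ if $t\le t_j$, and to row $i+1$ otherwise. Assign each weight and stop to the vertex that defines it. By (3) and monotonicity, each of these clients is at vertical distance at most 1 from its server. Its horizontal distance is at most $\delta\Lambda$.

The cost is therefore at most $1+2\delta^2\Lambda^2\le1+2\gamma$. ■

*Lemma 5.3:* If $\mathrm{opt}(P)\le1+10\gamma$, then (2) has a solution.

*Proof:* We have $10\gamma=\theta\delta\le\tau$, so Lemma 5.1 applies to an optimal solution. Each anchor can be covered only by the server of its own vertex. Each weight, selector or stop can be covered only by a server in its column, immediately above or below it. All other vertices are more than $1.09$ from the client in question.

We repeatedly use the following consequence of projecting onto a unit vector $e$:
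$$\text{if }z+\delta u\text{ covers }z+e+\delta v,\text{ then }\langle u,e\rangle\ge\langle v,e\rangle-\theta.\tag{5}$$

*Cables.* Projecting a link onto $d_{ij}$ shows that each term on the left of (4) is at most $\theta$. The vector $d_{i,2s}$ is a nonnegative combination of $(\frac5{13},\pm\frac{12}{13})$, with coefficients summing to $13\omega/5<3$. So (5) gives $\langle u_{i,2s+1},d_{i,2s}\rangle\ge-3\theta$. Symmetrically, $-\langle u_{i,1},d_{i,1}\rangle\ge-3\theta$. Hence
$$E_i\le\frac{(2s+6)\theta}{2\mu}=(100s+300)\theta.\tag{6}$$

*Weights.* Fix an odd column $j$ with $3\le j\le2s-1$. The weight of row 1 gives $y_{1j}\le\phi_1+\theta$.

Suppose that $i<a$ and $y_{ij}\le\phi_i+\theta$. Covering the weight of row $i+1$ from row $i$ would require $y_{ij}\ge\phi_{i+1}-\theta$, which contradicts (3). So row $i+1$ covers it. By induction and from the top weight,
$$y_{ij}\le\phi_i+\theta\ \ (i\le a),\qquad y_{a+1,j}\ge\phi_{a+1}-\theta.\tag{7}$$

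*Selectors.* Let $t_{ij}$ be the largest $t$ such that row $i$ covers $S_{ij}(t)$, or 0 if there is none. By (5),
$$y_{i,2j}\ge\eta_{ij}(t_{ij})-\theta\quad\text{if }t_{ij}\ge1.\tag{8}$$
If $t_{ij}\le q$, the next selector is covered by row $i+1$, so
$$y_{i+1,2j}\le\eta_{ij}(t_{ij}+1)+\theta\quad\text{if }t_{ij}\le q.\tag{9}$$

The lower stop gives $y_{1,2j}\le\eta_{1j}(q)+\theta$, so $t_{1j}\le q$. If $i<a$ and $t_{ij}\le q$, then (3), (8) and (9) give $t_{i+1,j}\le t_{ij}$. The upper stop gives $y_{a+1,2j}\ge\eta_{aj}(2)-\theta$, so $t_{aj}\ge1$ by (9). Therefore
$$q\ge t_{1j}\ge t_{2j}\ge\dots\ge t_{aj}\ge1.\tag{10}$$

*Combining the bounds.* Substitute (7)–(9) into (6). Since $s\ge2$, the total error is at most $(102s+300)\theta<1$. The left sides below are integers, so
$$B\Big(\sum_jt_{ij}-J\Big)+\sum_jf_{ij}(t_{ij})-W_i\le0\qquad(i\le a),\tag{11}$$
$$B\Big(J-\sum_jt_{aj}\Big)-\sum_jf_{aj}(t_{aj}+1)\le0.\tag{12}$$
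Because $B>sF$, these imply $\sum_jt_{1j}\le J\le\sum_jt_{aj}$. By (10), $t_{ij}$ does not depend on $i$, and the common values sum to $J$. Now (11) gives (2). ■

*Theorem 5.4:* Given an instance of VECTOR-SUM$(h,q,g,F)$ and $k\ge(2g+1)(4h+5)$, one can compute, in time polynomial in $k$, $q$ and $\log F$, a number $\gamma\ge(kqF)^{-O(1)}$ and a planar set $P$ of $(kq)^{O(1)}$ clients such that:

- $\mathrm{opt}(P)\le1+3\gamma$ if the instance is solvable;
- $\mathrm{opt}(P)>1+9\gamma$ otherwise.

The coordinates have $O(\log(kqF))$ bits, and $P$ lies in a strip of height $4g+3$.

*Proof:* We have $|P_0|=O(k^3)$, and there are $O(kq)$ other clients. Also $M\le(kqF)^{O(1)}$. Round each client to a dyadic point within distance $\gamma$, and apply Lemmas 5.2 and 5.3. The lowest and highest rows are $4g$ apart, which gives the bound on the strip. ■

Since $(1+\gamma)(1+3\gamma)<1+9\gamma$, a $(1+\gamma)$-approximation decides the instance. Adding clients within distance $1/2$ of a path vertex preserves both conclusions, so we may pad $P$.

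### D. Consequences

Below, $n=|P|\ge k$.

*Theorem 5.5:* The following hold for connected $k$-center in the plane.

(i) The exact problem is NP-hard, and W[1]-hard with parameter $k$, even for clients in a strip of height $7r$.

(ii) Fix integers $1\le\ell\le k$ with $k\ell\ge900$. Suppose that a $(1+n^{-\ell})$-approximation can be computed in time $O(N^\xi)$, where $\xi\ge1$. Then $\lfloor\sqrt{k\ell}/30\rfloor$-SUM can be solved in time $O(q^{c_1\xi})$, for an absolute constant $c_1$. Thus the linear SUM hypothesis implies $\xi=\Omega(\sqrt{k\ell})$.

(iii) Assume weak ETH. Fix $\lambda\in[0,1]$, $c\ge1$ and $0\le\alpha<(1+\lambda)/2$, and let $\ell=\lceil k^\lambda\rceil$. No algorithm computes a $(1+n^{-\ell})$-approximation in time $2^{O(k^c)}N^{O(k^\alpha)}$.

(iv) The bounds of (ii) with $\ell=k$, and of (iii) with $\lambda=1$, also hold for the exact problem in a strip of height $7r$.

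*Proof:* (i) We reduce from finding a clique of size $k'$ in a graph on $\{1,\dots,\nu\}$. For each index $u\le k'$, one list chooses a vertex $v_u$. For each pair of indices $\{u,u'\}$, one list chooses an edge and names its ends $v_{uu'}$ and $v_{u'u}$.

For each ordered pair, require $v_u+(\nu-v_{uu'})=\nu$. Write these equations as the digits of a single equation in base $2\nu+1$, where no carries occur. Repeat entries to make all lists equally long. This gives $g=1$, $h=O(k'^2)$ and $\log F=O(k'^2\log\nu)$. Apply Theorem 5.4 with $k=3(4h+5)$ and $r=1+3\gamma$.

For (ii) and (iii), put
$$h=\lfloor\sqrt{k\ell}/30\rfloor,\qquad g=\lceil h/\ell\rceil.$$
Then $(2g+1)(4h+5)\le27(h^2/\ell+h)\le k$. Whenever $F\le8q^\ell$, Theorem 5.4 gives $\gamma\ge(kq)^{-O(\ell)}$. We can then pad to $n=(kq)^{O(1)}$ clients so that $n^{-\ell}\le\gamma$. The input length is $N=(kq)^{O(1)}$, and all these constants are absolute.

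(ii) Write the entries of an $h$-SUM instance as vectors of $g$ digits in base $q^\ell$. The carries and the target determine the $g$ digit sums, and there are at most $h^g$ choices of carries. We thus obtain a constant number of VECTOR-SUM instances with $F=q^\ell$. Each is decided in time $O(q^{c_1\xi})$.

(iii) Take a 3-SAT formula with $m$ clauses. Give each clause two new Boolean variables, and require that their sum plus the number of true literals in the clause be 3. This yields $m$ equations in at most $5m$ variables, with left sides between 0 and 5.

Choose $k=\lceil m^{1/(2c)}\rceil$. Split the variables into $h$ groups of size $\lceil5m/h\rceil$, adding dummy variables if necessary. Split the equations into $g$ groups of at most $\lceil m/g\rceil$, and combine each group in base 8. List $j$ records the contributions of all assignments to variable group $j$. Then
$$q=2^{\lceil5m/h\rceil},\qquad F\le8^{\lceil m/g\rceil}\le8q^\ell,\qquad\log N=O(m/h).$$
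Since $h=\Theta(k^{(1+\lambda)/2})$, the supposed algorithm decides the formula in time
$$2^{O(\sqrt m+k^\alpha m/h)}=2^{O(m^\beta)}$$
for a constant $\beta<1$. This contradicts weak ETH.

(iv) When $\ell=k$, we have $g=1$. The exact problem with $r=1+3\gamma$ separates the two cases of Theorem 5.4. ■

These bounds extend to every dimension $d\ge2$, since projecting servers onto the plane of the clients does not increase the cost.

They also extend to the velocity-limited problem of [1]. Start the servers at the path vertices, rounded to within $\tau$, and allow each to move a distance $0.01$. The solution of Lemma 5.2 remains reachable, and the restriction cannot lower the cost of an unsolvable instance.

## VI. Conclusion

Under the linear SUM hypothesis, planar connected $k$-center without velocity limits has exponent $\Theta(\sqrt{k\ell})$ at accuracy $n^{-\ell}$, for $1\le\ell\le k$. Under weak ETH, the same holds up to a factor $k^{o(1)}$ when $\ell$ is a fixed power of $k$.

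For the controller of [1], this means that a general exact solver for the coreset cannot be made substantially faster under either hypothesis. Solving only to the accuracy of the coreset reduces the exponent from $k$ to $\sqrt k$. We have not determined the corresponding trade-off with velocity limits, or in dimension three and higher.
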